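# Sharp Bayesian Information Inequality for Relative α-Entropy via Scalar Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**—The relative $\alpha$-entropy induces a Riemannian metric on a statistical model, and Bayesian Cramér-Rao inequalities add a prior term to this metric. We determine how much information such a metric permits. For $0<\alpha\le1$ and a fixed, regular, compactly supported prior, we maximize the Bayesian $\alpha$-information (the mutual information when $\alpha=1$) over all finite-alphabet models with $k$ parameters whose metric is at most a given one. The supremum is finite if and only if $k(1-\alpha)\le2$. When $k(1-\alpha)<2$ and the given metric is $n$ times an arbitrary smooth Riemannian metric, we find the supremum up to $o(1/n)$. Its $1/n$ term combines the Fisher information of the escort prior with a positive multiple of the scalar curvature. For $\alpha=1$, the coefficient is one half of Perelman's $\mathcal F$-functional. This gives the scalar curvature of an information metric an operational meaning.

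**Index Terms**—Bayesian bounds, escort distribution, Perelman entropy, Rényi entropy, scalar curvature, Sundaresan divergence.

## I. Introduction

Information geometry regards a parametric family of distributions as a Riemannian manifold [1], with a metric that Eguchi's construction extracts from a divergence [2]. Relative entropy leads to the Fisher metric. Its Rényi analog is the *relative $\alpha$-entropy*

$$
\mathcal I_\alpha(p,P)=\frac{\alpha}{1-\alpha}\log\sum_x p^{(\alpha)}(x)^{1/\alpha}P^{(\alpha)}(x)^{1-1/\alpha},
$$

where $p^{(\alpha)}=p^\alpha/\sum_y p(y)^\alpha$ is the *escort* of $p$. With $\alpha=1/(1+\rho)$, this divergence measures, to within one bit, the penalty for a mismatched code under Campbell's exponential length criterion of order $\rho$. It also governs mismatched guessing [3]. Up to a constant factor, its metric on a model $S=\{p_\theta\}$ is [4]

$$
G^{(\alpha)}(\theta)=\mathrm{Cov}_{p_\theta^{(\alpha)}}\big[\partial_i\log p_\theta,\ \partial_j\log p_\theta\big].
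$$

Mishra and Kumar [5] brought a prior $\lambda$ into this geometry. They obtained the matrix $G^{(\alpha)}+J^\lambda$, where $J^\lambda=d\log\lambda\otimes d\log\lambda$, and stated a variance bound for unbiased estimators. Their work raises a basic question: what is the best Bayesian bound that the metric and the prior can give?

We study this question for the Bayes risk of relative $\alpha$-entropy itself,

$$
\mathcal R_\alpha(S,\lambda)=\min_P\frac1\rho\log\int e^{\rho\,\mathcal I_\alpha(p_\theta,P)}\,\lambda(d\theta),\qquad \rho=\frac{1-\alpha}{\alpha}. \tag{1}
$$

We call it the *Bayesian $\alpha$-information*. It equals Sibson's information [6] of order $1/\alpha$ between $\theta$ and a sample from $p_\theta^{(\alpha)}$. We let $\mathcal R_1$ be the mutual information. An upper bound on $\mathcal R_\alpha$ limits both the coding cost of not knowing $\theta$ and the accuracy of every estimator in the escort model, biased or not.

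For $\alpha=1$, the classical upper bound is Efroimovich's inequality [7], which implies the Bayesian Cramér-Rao inequality. Aras et al. [8] derived a family of such bounds from logarithmic Sobolev inequalities, and Górecki et al. [9] gave bounds for a scalar parameter. Asymptotic formulas are known for independent samples from a fixed regular model [10], [11]. Invariant mean-square bounds appear in [12], [13]. Curvature has entered variance bounds and expansions [14], [15] and a proposed model selection criterion [16]. To our knowledge, the largest information compatible with a general curved metric has not been found, even for $\alpha=1$.

In this paper, we find it to second order. Let $g$ be a smooth Riemannian metric on a $k$-dimensional parameter space, let $0<\alpha\le 1$ and $k(1-\alpha)<2$, and let $\lambda^{\alpha/2}$ be Lipschitz with compact support. We prove that the supremum of $\mathcal R_\alpha$ over all finite-alphabet models with $\alpha^2G^{(\alpha)}\le ng$ is

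$$
\frac k2\log n+h_\alpha(\lambda)-h_*+\frac1{2n}E_\nu\big[\alpha^2\,\mathrm{tr}_gJ^\lambda+\kappa\,\mathrm{Sc}\big]+o(1/n).
$$

Here densities refer to the Riemannian volume, $h_\alpha$ is Rényi entropy, $\nu$ is the escort of the prior, and $\mathrm{Sc}$ is the scalar curvature. The constants $h_*$ and $\kappa>0$ depend only on $k$ and $\alpha$. Thus the prior term of [5] must be accompanied by a curvature term. At $\alpha=1$ we have $\kappa=1$, and the expectation is the functional that Perelman introduced for the Ricci flow [17].

For the upper bound, we apply a functional inequality to each posterior, as in [7], [8]. The Euclidean inequality that we need is known; see [18] for its Rényi form. Our proof of its curved version follows the concentration analysis of semilinear equations [19] and an energy comparison of del Pino and Felmer [20]. For the lower bound, we construct models that have exactly the prescribed metric and nearly extremal posteriors.

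Section II fixes notation and recalls the Euclidean inequality. Section III expresses $\mathcal R_\alpha$ through posteriors. Section IV gives a non-asymptotic bound in terms of $G^{(\alpha)}+J^\lambda$ and the threshold for finiteness. Section V proves the curved inequality. The main result is in Section VI, and Section VII concludes.

## II. Desiderata for Geometry and Rényi Entropy

Let $\Theta$ be a connected smooth $k$-dimensional manifold without boundary. A *model* is a smooth family of strictly positive distributions on a finite alphabet, which may differ from model to model. Throughout,

$$
0<\alpha\le1,\qquad \beta=1/\alpha,\qquad \gamma=k(1-\alpha)/2,\qquad q_\theta=p_\theta^{(\alpha)}.
$$

The Fisher metric of $\{q_\theta\}$ is $\alpha^2G^{(\alpha)}$. Every model is the escort of a model, since we may take $p_\theta\propto q_\theta^\beta$. The metric of an $n$-fold product is $n$ times that of one factor.

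Given a smooth Riemannian metric $g$ with volume $dV$, write

$$
h_s(f)=\frac1{1-s}\log\int f^s\,dV,\qquad \mathcal E(u)=4\int|\nabla u|^2\,dV,
$$

with $h_1$ the Shannon entropy. In normal coordinates for the scaled metric $ng$,

$$
dV_{ng}=\Big(1-\frac{\mathrm{Ric}(z,z)}{6n}+O\Big(\frac{|z|^3}{n^{3/2}}\Big)\Big)dz,\qquad
(ng)^{ij}=\delta_{ij}+\frac{R_{iajb}z^az^b}{3n}+O\Big(\frac{|z|^3}{n^{3/2}}\Big), \tag{2}
$$

where the curvature tensors are those of $g$ at the origin.

A prior density $\lambda$ is *admissible* if $\lambda^{\alpha/2}$ is Lipschitz with compact support. Its escort is $\nu=\lambda^\alpha/\int\lambda^\alpha dV$. We study

$$
\mathcal R_\alpha^*(n)=\sup\big\{\mathcal R_\alpha(S,\lambda):\ \alpha^2G^{(\alpha)}\le ng\ \text{ on }\operatorname{supp}\lambda\big\}.
$$

Only a neighborhood of $\operatorname{supp}\lambda$ matters here. By doubling a compact connected domain, we can place such a neighborhood isometrically in a closed connected manifold. We may therefore assume that $\Theta$ is closed when estimating $\mathcal R_\alpha^*(n)$.

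To treat all orders together, put

$$
\Phi(t)=\frac{e^{(1-\alpha)t}-1}{1-\alpha},
$$

with $\Phi(t)=t$ at $\alpha=1$. This function is increasing, satisfies $\Phi(t)\ge t$, and obeys $\Phi(s+t)=\Phi(s)+\Phi'(s)\Phi(t)$.

We use two known inequalities. First, on a closed manifold and for $\gamma\le1$, the Gagliardo-Nirenberg-Sobolev inequality gives

$$
h_\beta(u^2)\ge-C-\frac k2\log(1+\mathcal E(u)),\qquad \|u\|_2=1. \tag{3}
$$

The case $\beta=1$ follows because $h_s$ is nonincreasing in $s$. By scaling, one constant $C$ serves for all the metrics $ng$ with $n\ge1$.

Second, on $\mathbb R^k$ and for $\gamma<1$, there is a sharp constant $h_*$ such that

$$
h_\beta(v^2)+\frac k2\log\frac{\mathcal E(v)}k\ge h_*,\qquad v\in H^1,\ \|v\|_2=1. \tag{4}
$$

The nonnegative extremals with $\mathcal E(v)=k$ are exactly the translates of one function $U$. This function is smooth, positive, radial and strictly decreasing, and both $U$ and $\nabla U$ decay exponentially. For $\alpha<1$, it is a rescaling of the positive decaying solution of $\Delta v-v+v^{2\beta-1}=0$; existence, symmetry and uniqueness are in [21]–[23]. For $\alpha=1$, $U^2$ is the standard normal density and $h_*=\frac k2\log(2\pi e)$ [24].

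By strict concavity, $\Phi(\frac k2\log(s/k))\le(s-k)/2$, with equality only at $s=k$. Hence (4) implies

$$
D_0(v):=\frac{\mathcal E(v)-k}2-\Phi\big(h_*-h_\beta(v^2)\big)\ge0, \tag{5}
$$

and, for $v\ge0$, equality holds only at translates of $U$. Define

$$
W=\frac{U^{2\beta}}{\int U^{2\beta}},\qquad \ell=h_*+\log W,\qquad m=\int|z|^2W\,dz,\qquad \kappa=\frac23+\frac m{3k}. \tag{6}
$$

At $\alpha=1$, we have $m=k$ and $\kappa=1$. The Euler-Lagrange equation of (5) is $-2\Delta U=(k/2+\Phi(\ell))U$. Together with $h_*=h_\beta(U^2)$, it gives

$$
U^2\Phi(\ell)=2|\nabla U|^2-\frac k2U^2-\Delta(U^2),\qquad U^2\Phi'(\ell)=W. \tag{7}
$$

## III. The α-Information in the Bayesian Setting

Draw $\theta$ from the escort prior $\nu$ and then $X$ from $q_\theta$. The marginal of $X$ and the square roots of the posteriors are

$$
w_x=\int\nu(\theta)q_\theta(x)\,dV,\qquad u_x(\theta)=\sqrt{\nu(\theta)q_\theta(x)/w_x}.
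$$

The next lemma identifies the matrix of [5] as the average gradient tensor of these posteriors.

**Lemma 1.** *Let $\lambda$ be admissible and let $c\in\mathbb R$.*

1. *We have*
$$
\Phi\big(\mathcal R_\alpha-h_\alpha(\lambda)+c\big)=\sum_xw_x\,\Phi\big(c-h_\beta(u_x^2)\big). \tag{8}
$$
2. *Almost everywhere,*
$$
4\sum_xw_x\,du_x\otimes du_x=\alpha^2\nu\,\big(G^{(\alpha)}+J^\lambda\big), \tag{9}
$$
*where the right side is read as zero on $\{\nu=0\}$.*
3. *For any positive probability densities $r_x$ on $\Theta$,*
$$
\Phi\big(\mathcal R_\alpha-h_\alpha(\lambda)+c\big)\ge E\,\Phi\big(c+\log r_X(\theta)\big). \tag{10}
$$

*Proof:* 1) Let $\alpha<1$. The integral in (1) is $\sum_xP^{(\alpha)}(x)^{1-\beta}\int\lambda q_\theta(x)^\beta dV$. Minimizing it by Hölder's inequality gives Sibson's formula

$$
e^{(1-\alpha)\mathcal R_\alpha}=\sum_x\Big(\int\lambda\,q_\theta(x)^\beta\,dV\Big)^\alpha=\Big(\int\lambda^\alpha dV\Big)\sum_xw_x\|u_x^2\|_\beta. \tag{11}
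$$

Since $\|u^2\|_\beta=e^{-(1-\alpha)h_\beta(u^2)}$, this is (8). For $\alpha=1$, (8) expresses mutual information as prior entropy minus posterior entropy.

2) Differentiate $\sqrt{w_x}\,u_x=\sqrt\nu\sqrt{q_\theta(x)}$. The cross terms sum to zero because $\sum_xdq_\theta(x)=0$. Finally, $d\log\nu=\alpha\,d\log\lambda$.

3) Apply to (8) the inequality $\|u_x^2\|_\beta\ge\int u_x^2r_x^{1-\alpha}dV$ when $\alpha<1$, and Gibbs' inequality when $\alpha=1$. ∎

The first equality in (11) also shows how $\mathcal R_\alpha$ limits inference. Let $\alpha<1$, $\theta\sim\lambda$ and $X\sim q_\theta$. By Hölder's inequality, confidence sets of prior mass at most $v$ cover $\theta$ with probability at most $(ve^{\mathcal R_\alpha})^{1-\alpha}$.

## IV. Bounds from the Bayesian α-Fisher Information Matrix

We begin with an $\alpha$-version of Efroimovich's inequality.

**Theorem 2.** *Let $\Theta\subset\mathbb R^k$ be open, let $\gamma<1$, and let $\lambda$ be an admissible Lebesgue density. Every model satisfies*

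$$
\mathcal R_\alpha(S,\lambda)\le h_\alpha(\lambda)-h_*+\frac12\log\det\Big(\alpha^2E_\nu\big[G^{(\alpha)}+J^\lambda\big]\Big).
$$

*Proof:* Let $A$ be the matrix in the determinant. It is positive definite because $\nu$ has compact support. Use the constant metric $A$ as the reference metric. This adds $\frac12\log\det A$ to $h_\alpha(\lambda)$, and (9) gives $\sum_xw_x\mathcal E(u_x)=k$. By (5), the right side of (8) with $c=h_*$ is at most zero. ∎

Some restriction on $\gamma$ is unavoidable.

**Theorem 3.** *For any $g$, any admissible $\lambda$ and any $n>0$, the supremum $\mathcal R^*_\alpha(n)$ is finite if and only if $k(1-\alpha)\le2$.*

*Proof:* If $\gamma\le1$, then (3) gives $\Phi(-h_\beta(u^2))\le C(1+\mathcal E(u))$. Finiteness follows from (8) and (9).

Let $\gamma>1$. Take a coordinate ball on which $\lambda$ is bounded below, and place in it at least $cr^{-k}$ disjoint balls of radius $r$, centered at points $\theta_j$. Fix a nonzero smooth bump $\zeta$ supported in the unit ball. Set

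$$
q_\theta(j)=a^2r^2\,\zeta\big((\theta-\theta_j)/r\big)^2,
$$

and give the remaining mass to one more letter. The Fisher metric is at most $Ca^2g$ for all small $r$, so it is below $ng$ for a suitable fixed $a>0$. The first sum in (11) is at least $c'r^{-k+2+k\alpha}=c'r^{2-2\gamma}$, which diverges as $r\to0$. Mixing with the uniform distribution, with weight $1/2$, makes the model positive. It does not increase the metric, and the sum still diverges. ∎

For example, at $\rho=1$ the metric and the prior bound the coding penalty exactly when there are at most four parameters.

## V. An α-Version of Perelman's Entropy

Theorem 2 averages the metric in one coordinate system. To obtain an invariant bound, we need (5) on a curved space. Let $(\Theta,g)$ be closed and let $\gamma<1$. Compute norms, $\mathcal E$ and $h_\beta$ in the metric $ng$, and keep $\mathrm{Sc}$ for the scalar curvature of $g$. Define

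$$
D_n(u)=\frac{\mathcal E(u)-k}2+\frac\kappa{2n}\int\mathrm{Sc}\,u^2\,dV_{ng}-\Phi\big(h_*-h_\beta(u^2)\big),\qquad \delta_n=\inf_{\|u\|_2=1}D_n(u).
$$

For $\alpha=1$, rescaling shows that $\delta_n=\mu(g,1/(2n))$, where

$$
\mu(g,\tau)=\inf_{\|u\|_2=1}\Big\{\tau\int\big(4|\nabla u|^2+\mathrm{Sc}\,u^2\big)dV+h_1(u^2)\Big\}-\frac k2\log(4\pi\tau)-k
$$

is Perelman's entropy [17], computed in the metric $g$.

**Theorem 4.** *If $\Theta$ is closed and $\gamma<1$, then $\liminf_{n\to\infty}n\delta_n\ge0$.*

*Proof:* It suffices to prove the claim along a subsequence of any given sequence $n\to\infty$.

1) *Minimizers.* A cut-off copy of $U$ shows that $\limsup\delta_n\le0$. By (3) and $\gamma<1$, the functionals $D_n$ are coercive in $H^1$, uniformly in $n$. The direct method gives a minimizer $u_n$, which may be taken smooth and positive; for $\alpha=1$, see [25]. Both $\mathcal E(u_n)$ and $\delta_n$ are bounded.

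For $\alpha<1$, write

$$
b=\frac2{1-\alpha}-k>0,\qquad c=\frac{2e^{(1-\alpha)h_*}}{1-\alpha},\qquad N(u)=\int u^{2\beta}.
$$

Then $2\delta_n=\mathcal E(u_n)+b-cN(u_n)^\alpha+O(1/n)$, so $N(u_n)$ stays away from $0$ and $\infty$. The Euler-Lagrange equations are

$$
\begin{aligned}
-4\Delta u_n+(\kappa\,\mathrm{Sc}/n+b-2\delta_n)u_n&=cN(u_n)^{\alpha-1}u_n^{2\beta-1},&&\alpha<1,\\
-4\Delta u_n+(\mathrm{Sc}/n-k-2h_*-2\delta_n)u_n&=2u_n\log u_n^2,&&\alpha=1.
\end{aligned} \tag{12}
$$

The metrics $ng$ have uniformly bounded geometry, and the nonlinearities are subcritical because $\gamma<1$. Interior elliptic estimates therefore bound $u_n$ uniformly in $C^{2,1/2}$ on unit balls.

By (12), there is $\eta>0$ such that, for large $n$,

$$
\Delta u_n\ge\eta u_n\quad\text{wherever }u_n\le\eta. \tag{13}
$$

In particular, $u_n>\eta$ at a maximum point $y_n$.

2) *The limit is $U$.* Let $v_n$ denote $u_n$ in normal coordinates at $y_n$. Along a subsequence, $\delta_n\to\delta\le0$ and $v_n\to v$ in $C^2_{\rm loc}$. The limit is a bounded nonnegative function in $H^1(\mathbb R^k)$ with its maximum at the origin, and $t=\int v^2$ lies in $(0,1]$. We test the limit of (12) against $v$, using cutoffs at infinity.

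For $\alpha<1$, we may assume that $N(u_n)\to N_\infty\ge N(v)$. Then

$$
\mathcal E(v)+(b-2\delta)t=cN_\infty^{\alpha-1}N(v)\le cN(v)^\alpha\le\mathcal E(v)+bt,
$$

where the last step is (5) for $v/\sqrt t$. Hence $\delta=0$, $N(v)=N_\infty$, and $v/\sqrt t$ is extremal. Moreover,

$$
\mathcal E(v)+bt=cN_\infty^\alpha=\lim\mathcal E(u_n)+b\ge\mathcal E(v)+b,
$$

so $t=1$.

For $\alpha=1$, the test gives $D_0(v/\sqrt t)=\delta+\log t$. The left side is nonnegative, so again $\delta=0$, $t=1$, and $v$ is extremal. In both cases, $v=U$.

3) *Uniform decay.* Since $t=1$, the mass of $u_n^2$ outside a large fixed ball about $y_n$ is eventually as small as we wish. The uniform Lipschitz bound then gives $u_n\le\eta$ outside such a ball $B$. By (13), $\Delta u_n\ge\eta u_n-C\mathbf 1_B$ everywhere.

Let $d_n$ be the $ng$-distance from $y_n$, and put $a=\sqrt\eta/2$. Multiply the last inequality by $e^{2ad_n}u_n$ and integrate by parts. Since $|\nabla d_n|\le1$, we obtain

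$$
\int e^{2ad_n}\big(u_n^2+|\nabla u_n|^2\big)\,dV_{ng}\le C. \tag{14}
$$

The nonlinear integrands also have a uniformly bounded exponential moment. Indeed, $u_n^{2\beta}\le Cu_n^2$ and $|u_n^2\log u_n^2|\le Cu_n^{3/2}$. Balls of radius $r$ have volume at most $Cr^k$, so (14) and Hölder's inequality bound $\int e^{ad_n}u_n^{3/2}dV_{ng}$.

4) *Comparison with Euclidean space.* Extend $D_0$ by $D_0(sv)=s^2D_0(v)$. It is then a smooth function of three integrals: $\int v^2$, $\int|\nabla v|^2$, and either $\int v^{2\beta}$ or $\int v^2\log v^2$. Suppose $dz$ is replaced by $(1+s\,\omega(z))dz$ in these integrals. Direct differentiation at $s=0$ and $v=U$ gives $\int\omega\,e\,dz$, where

$$
e=2|\nabla U|^2-\frac k2U^2-U^2\Phi(\ell)+W=\Delta(U^2)+W.
$$

The second equality is (7). Consequently, $\int|z|^2e\,dz=2k+m=3k\kappa$.

Cut off $v_n$ at a small fixed multiple of $\sqrt n$, obtaining $\tilde v_n\in H^1(\mathbb R^k)$. By step 3, the errors caused by the cutoff are $O(e^{-c'\sqrt n})$ for some $c'>0$. By (2), each of the three integrals of $u_n$ equals the Euclidean integral of $\tilde v_n$, plus $1/n$ times a curvature correction, plus $O(n^{-3/2})$. By steps 2 and 3, we may evaluate the corrections at $U$ with error $o(1)$.

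Because $U$ is radial, $R_{iajb}z^az^b\,\partial_iU\,\partial_jU=0$, and $\mathrm{Ric}(z,z)$ may be replaced by $\mathrm{Sc}(y_n)|z|^2/k$. Therefore

$$
\delta_n=D_0(\tilde v_n)+\frac{\mathrm{Sc}(y_n)}n\Big(\frac\kappa2-\frac1{6k}\int|z|^2e\,dz\Big)+o(1/n).
$$

The bracket vanishes, and $D_0(\tilde v_n)\ge0$ by (5). ∎

From now on, all quantities are computed in $g$ unless stated otherwise. Define

$$
\mathcal F_\alpha(g,\lambda)=E_\nu\big[\,|\nabla\log\nu|^2+\kappa\,\mathrm{Sc}\,\big]=E_\nu\big[\alpha^2\,\mathrm{tr}_gJ^\lambda+\kappa\,\mathrm{Sc}\big].
$$

**Corollary 5.** *Let $\Theta$ be closed and let $\gamma<1$. For every $n$, every admissible prior and every model with $\alpha^2G^{(\alpha)}\le ng$ on $\operatorname{supp}\lambda$,*

$$
\mathcal R_\alpha(S,\lambda)\le\frac k2\log n+h_\alpha(\lambda)-h_*+\frac{\mathcal F_\alpha(g,\lambda)}{2n}-\delta_n.
$$

*Proof:* Apply Lemma 1 with reference metric $ng$, which adds $\frac k2\log n$ to $h_\alpha(\lambda)$. The trace of (9) gives

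$$
\sum_xw_x\mathcal E(u_x)\le k+\frac1nE_\nu|\nabla\log\nu|^2 .
$$

Average the inequalities $D_n(u_x)\ge\delta_n$ with weights $w_x$. Then use (8) with $c=h_*$, and $t\le\Phi(t)$. ∎

The remainder $\delta_n$ depends on neither the model nor the prior.

## VI. Derivation of the Optimal Bound

Our main result shows that Corollary 5 is best possible up to $o(1/n)$, for every metric and every admissible prior.

**Theorem 6 (Optimal Bayesian $\alpha$-information inequality).** *Let $(\Theta,g)$ be a smooth connected Riemannian manifold of dimension $k$, without boundary. Let $0<\alpha\le1$ with $k(1-\alpha)<2$, and let $\lambda$ be a fixed admissible prior. As $n\to\infty$,*

$$
\mathcal R^*_\alpha(n)=\frac k2\log n+h_\alpha(\lambda)-h_*+\frac{\mathcal F_\alpha(g,\lambda)}{2n}+o(1/n). \tag{15}
$$

*The same expansion holds for the supremum over models with $\alpha^2G^{(\alpha)}=ng$ on $\operatorname{supp}\lambda$.*

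*Proof:* We may take $\Theta$ closed. Theorem 4 and Corollary 5 give the upper bound. For the lower bound, put $\varepsilon=n^{-1/2}$, and fix $\eta>0$ and a smooth function $\varphi$ on $\Theta$.

1) *A continuous experiment.* Let $B$ be a smooth symmetric 2-tensor, to be chosen below. Put $g'=g-\varepsilon^2B$, with distance $d'$ and volume $dV'$. Fix a smooth cutoff $\chi$ that equals one near zero and vanishes beyond a small radius, below the injectivity radius of $g'$ for all small $\varepsilon$. Regarding $U$ as a function of the radius, let $Y\in\Theta$ have the law

$$
q_\theta(dy)\propto e^{\varphi(y)}\,U\big(d'(\theta,y)/\varepsilon\big)^2\,\chi\big(d'(\theta,y)\big)^2\,dV'(y).
$$

Write $Y=\exp'_\theta(\varepsilon z)$ in a $g'$-orthonormal frame. The cutoff contributes only exponentially small errors below, and we suppress it. By Taylor's formula and (2), the density of $z$ is proportional to

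$$
U(z)^2\big[1+\varepsilon\,d\varphi(z)+\varepsilon^2Q(z,z)+O(\varepsilon^3(1+|z|)^3)\big], \tag{16}
$$

uniformly in $\theta$, where

$$
Q=\tfrac12\big(\nabla^2\varphi+d\varphi\otimes d\varphi\big)-\tfrac16\mathrm{Ric}.
$$

2) *Its Fisher metric.* The $g'$-gradient of $d'(\cdot,Y)$ at $\theta$ is $-z/|z|$. Hence $\varepsilon^2$ times the Fisher matrix is the covariance of $2\nabla U(z)/U(z)$ under (16).

Integration by parts shows that this vector has mean $-\varepsilon\nabla\varphi+O(\varepsilon^2)$. Its second moment has leading term $4\int\nabla U\otimes\nabla U\,dz$, which is the identity matrix. The term of order $\varepsilon$ vanishes by parity. The Fisher metric is therefore $\varepsilon^{-2}g'+B_0+O(\varepsilon)$, where

$$
B_0=4\int Q(z,z)\,\nabla U\otimes\nabla U\,dz-\Big(\int Q(z,z)U^2dz\Big)g-d\varphi\otimes d\varphi. \tag{17}
$$

This is a smooth tensor that does not depend on $B$. Choose $B=B_0+\eta g$. The Fisher metric becomes $(n-\eta)g+O(\varepsilon)$, which is strictly below $ng$ for large $n$.

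3) *Its information.* Let $r_y(\theta)=W(d'(\theta,y)/\varepsilon)/Z_y$, normalized with respect to $dV$. Since $dV=(1+\frac12\varepsilon^2\operatorname{tr}B+O(\varepsilon^4))dV'$, (2) gives

$$
\log\frac{Z_y}{\varepsilon^k}=\varepsilon^2T(y)+O(\varepsilon^3),\qquad T=\frac12\operatorname{tr}B-\frac m{6k}\mathrm{Sc}.
$$

With $c=h_*+k\log\varepsilon$, it follows that

$$
c+\log r_Y(\theta)=\ell(z)-\varepsilon^2T(\theta)+O\big(\varepsilon^3(1+|z|)\big).
$$

By (7), $U^2\Phi(\ell)$ is even and has integral zero, while $U^2\Phi'(\ell)$ has integral one. Both decay exponentially. Equations (7) and (17) also give

$$
\int U^2\Phi(\ell)\,Q(z,z)\,dz=\tfrac12\big(\operatorname{tr}B_0+|\nabla\varphi|^2\big)-2\operatorname{tr}Q.
$$

Using (16) and the addition rule for $\Phi$, we obtain

$$
\begin{aligned}
E_\theta\,\Phi\big(c+\log r_Y(\theta)\big)
&=\varepsilon^2\Big[\tfrac12\operatorname{tr}B_0+\tfrac12|\nabla\varphi|^2-2\operatorname{tr}Q-T\Big]+O(\varepsilon^3)\\
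&=\frac1{2n}\Big[\kappa\,\mathrm{Sc}-2\Delta\varphi-|\nabla\varphi|^2-k\eta\Big]+O(n^{-3/2}).
\end{aligned} \tag{18}
$$

4) *A finite alphabet with the exact metric.* For fixed $n$, quantize $Y$ to representatives of a fine finite partition of $\Theta$. With a small probability, replace the result by a uniformly chosen representative. This gives a smooth positive finite model, and neither operation increases the Fisher metric. The function $\Phi(c+\log r_y(\theta))$ is continuous on $\Theta\times\Theta$, so we can keep the change in (18) below $n^{-2}$.

The difference between $ng$ and the resulting Fisher metric is a Riemannian metric. By Nash's theorem [26], it equals $\sum_jdF_j\otimes dF_j$ for finitely many smooth functions $F_j$. For each $j$, append $L$ independent Bernoulli variables with success probability

$$
\sin^2\Big(\frac\pi4+\frac{F_j(\theta)}{2\sqrt L}\Big),
$$

where $L$ is large enough to keep these angles in $(0,\pi/2)$. Each variable contributes $dF_j\otimes dF_j/L$, so the total Fisher metric is exactly $ng$. Let $S$ be the model having this family as its escort.

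Apply (10) with the densities $r_y$, ignoring the appended variables. Since $\Phi^{-1}(s)=s+O(s^2)$, (18) yields

$$
\mathcal R_\alpha(S,\lambda)\ge\frac k2\log n+h_\alpha(\lambda)-h_*+\frac1{2n}E_\nu\big[\kappa\,\mathrm{Sc}-2\Delta\varphi-|\nabla\varphi|^2-k\eta\big]-O(n^{-3/2}).
$$

5) *Choice of $\varphi$.* Integration by parts gives

$$
E_\nu\big[-2\Delta\varphi-|\nabla\varphi|^2\big]=E_\nu|\nabla\log\nu|^2-E_\nu|\nabla\varphi-\nabla\log\nu|^2. \tag{19}
$$

The last expectation can be made arbitrarily small. To see this, approximate the Lipschitz function $\log(\nu+s)$ in $H^1$ by smooth functions, and let $s\downarrow0$ using dominated convergence. Since $\eta$ is arbitrary, (15) follows. ∎

*Remark 1.*

1. For $\alpha=1$ and $\lambda=e^{-f}$, (15) reads
$$
\sup I(\theta;X)=\frac k2\log\frac n{2\pi e}+h_1(\lambda)+\frac1{2n}\int\big(\mathrm{Sc}+|\nabla f|^2\big)e^{-f}dV+o(1/n).
$$
The first two terms are those of Clarke and Barron [10]. The integral is Perelman's $\mathcal F$-functional.
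2. For a Euclidean metric, (15) shows that the constant $h_*$ in Theorem 2 is optimal.
3. The curvature term can be dropped from the upper bound in (15), for all admissible priors, if and only if $\mathrm{Sc}\le0$ everywhere. It cannot be dropped for the metric of the probability simplex with $k\ge2$, where $\mathrm{Sc}=k(k-1)/4$.
4. Let $\Theta$ be a closed surface of area $A$ and Euler characteristic $\chi(\Theta)$, with the uniform (Jeffreys) prior. For every $0<\alpha\le1$, the Gauss-Bonnet theorem gives
$$
e^{\mathcal R^*_\alpha(n)}=e^{-h_*}\big(nA+2\pi\kappa\,\chi(\Theta)\big)+o(1).
$$
At $\alpha=1$, the right side is $nA/(2\pi e)+\chi(\Theta)/e+o(1)$.
5. The upper bound covers $n$ independent samples from any model with $\alpha^2G^{(\alpha)}\le g$. The models constructed for the lower bound depend on $n$, and we do not claim that $n$-fold products attain (15).

The case $\alpha=1$ also gives the optimal second-order Bayesian Cramér-Rao bound for geodesic error. The coefficient $2/3$ below agrees with the curvature correction for unbiased estimators in [14].

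**Corollary 7.** *Let $\Theta$ be closed, with geodesic distance $d$, and let $\sqrt\lambda$ be Lipschitz. Over all models with Fisher metric at most $ng$ and all estimators,*

$$
\inf E\,d(\hat\theta,\theta)^2=\frac kn-\frac1{n^2}E_\lambda\Big[|\nabla\log\lambda|^2+\frac23\mathrm{Sc}\Big]+o(n^{-2}).
$$

*In particular, the lower bound holds for the escort of any model with $\alpha^2G^{(\alpha)}\le ng$.*

*Proof:* Use (10) with $\alpha=1$ and $r_y\propto e^{-nd(\cdot,y)^2/2}$, centered at $y=\hat\theta$. By (2),

$$
I(\theta;X)\ge h_1(\lambda)+\frac k2\log\frac n{2\pi}-\frac n2E\,d(\hat\theta,\theta)^2+\frac{E\,\mathrm{Sc}(\hat\theta)}{6n}-o(1/n).
$$

We may assume that the risk is $O(1/n)$, so that $E\,\mathrm{Sc}(\hat\theta)=E_\lambda\mathrm{Sc}+o(1)$. Comparison with (15) gives the lower bound.

Conversely, take $\hat\theta=Y$ in the construction above. Measuring the $g'$-geodesic in the metric $g$ gives

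$$
n\,d(Y,\theta)^2\le|z|^2+\varepsilon^2B(z,z)+O\big(\varepsilon^3(1+|z|)^3\big).
$$

For Gaussian $U^2$, (16) and (17) give $E_\theta|z|^2=k+2\varepsilon^2\operatorname{tr}Q+O(\varepsilon^3)$ and $\operatorname{tr}B_0=2\operatorname{tr}Q-|\nabla\varphi|^2$. Hence

$$
nE_\theta\,d(Y,\theta)^2\le k+\frac1n\Big[2\Delta\varphi+|\nabla\varphi|^2-\frac23\mathrm{Sc}+k\eta\Big]+O(n^{-3/2}).
$$

Quantize as in step 4 and apply (19). ∎

With enough symmetry, the link with Perelman's entropy is exact at every $n$.

**Corollary 8.** *Let $\Theta$ be a closed homogeneous Riemannian manifold with irreducible isotropy representation, such as a round sphere. Let $V$ be its volume and let $\lambda$ be uniform. For every $n>0$,*

$$
\mathcal R_1^*(n)=\log V+\inf_{\tau>0}\Big\{\tau(nk+\mathrm{Sc})-\frac k2\log(4\pi\tau)-k-\mu(g,\tau)\Big\}.
$$

*Proof:* Let $\Psi(s)$ be the supremum of $-\sum_iw_ih_1(u_i^2)$ over finite probability vectors $w$ and normalized functions $u_i$ with $\sum_iw_i\mathcal E(u_i)\le s$. This function is concave, nondecreasing, unbounded and, by (3), finite. Lemma 1 gives $\mathcal R_1^*(n)\le\log V+\Psi(nk)$.

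For the reverse inequality, continuity of $\Psi$ and density let us take smooth positive $u_i$ with $\sum_iw_i\mathcal E(u_i)<nk$. Observe an index $i$ and an isometry $\sigma$, with density $w_iVu_i(\sigma\theta)^2$ relative to counting measure and Haar probability. The posterior is $u_i^2\circ\sigma$. The Fisher metric is invariant, hence a multiple of $g$, and its trace is $\sum_iw_i\mathcal E(u_i)$. Quantizing as in step 4, with the posteriors as the densities in (10), proves that $\mathcal R_1^*(n)=\log V+\Psi(nk)$.

Finally, concave duality gives

$$
\Psi(s)=\inf_{\tau>0}\Big\{\tau s+\sup_{\|u\|_2=1}\big(-h_1(u^2)-\tau\mathcal E(u)\big)\Big\}.
$$

Since $\mathrm{Sc}$ is constant, the inner supremum equals $\tau\,\mathrm{Sc}-\frac k2\log(4\pi\tau)-k-\mu(g,\tau)$. ∎

## VII. Conclusion

For $0<\alpha\le1$, the metric of relative $\alpha$-entropy and an admissible prior bound the Bayesian $\alpha$-information exactly when $k(1-\alpha)\le2$. Below this threshold, Theorem 6 gives the best bound up to $o(1/n)$ for every smooth metric and every fixed admissible prior. The prior term $J^\lambda$ of [5] enters at order $1/n$, together with the scalar curvature, and for Shannon information the two combine into Perelman's functional. At the endpoint $k(1-\alpha)=2$ we have proved only finiteness. Orders $\alpha>1$ and maximization over the prior are not treated here.
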